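# The stratified micro-randomized trial test: optimal accuracy of the chi-squared approximation without a continuity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wearable sensors make it possible to randomize a behavioral treatment at the moments when a person is judged to be at risk. The primary analysis of such a stratified micro-randomized trial refers a Wald statistic with $q$ degrees of freedom to a chi-squared or Hotelling distribution. Dempsey, Liao, Kumar and Murphy proved that this is correct as the number of participants $N$ grows. Because the responses are typically discrete, classical second-order theory cannot be used to assess the error.

Here we prove that the error is $O(1/N)$ whenever $q\ge5$, assuming only finite moments and invertibility. The result is sharp in two ways: the rate cannot be improved for any $q$, and it can fail for every $q\le4$. The proof covers the squared norm of any smooth, asymptotically standardized function of a sample mean. It therefore extends to nonlinear statistics the rate that Götze and Zaitsev obtained for exact quadratic forms.

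## 1. Introduction

Mobile health experiments record a great deal about each participant but often enroll few participants. Since the participant is the unit of replication, the accuracy of large-sample approximations matters. For the stratified micro-randomized trial, the guarantee is Lemma 4.1 in the arXiv version of Dempsey et al. (2020). It states that the centered test statistic converges in distribution to $\chi^2_q$, and it gives no rate.

A Berry–Esseen argument gives an error of order $N^{-1/2}$. The symmetry of a quadratic statistic suggests the much smaller order $N^{-1}$, but there are two obstacles. First, responses such as the number of stressed minutes in an hour are discrete, so Cramér's condition for an Edgeworth expansion fails. Second, the statistic is not a quadratic form in a sample mean. Estimating the variance and the control coefficients perturbs it by order $N^{-1/2}$, far more than the accuracy we seek.

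In this paper we overcome both obstacles. The rate $N^{-1}$ holds for all trials with finite moments and invertible limiting matrices if and only if $q\ge5$. The smoking cessation study that motivated the design has $q=6$.

### 1.1 Related work

#### 1.1.1 Micro-randomized trials

Liao et al. (2016) used the Hotelling calibration in this setting, and Boruvka et al. (2018) introduced weighted, centered least squares. Later work gives more efficient estimators (Shi and Dempsey, 2025; Cheng et al., 2026) and limit theorems for long follow-up (Dempsey and Huch, 2025). These are first-order results.

#### 1.1.2 Studentized and other nonlinear statistics

Under Cramér's condition the rate $N^{-1}$ is classical (Chandra and Ghosh, 1979; Fujikoshi, 1997). Without that condition, Wang and Zhou (2026) characterize the chi-squared limit of Hotelling's statistic. Berry–Esseen bounds are given by Shao and Zhang (2022) for nonlinear statistics and by Liu et al. (2026) for Hotelling's statistic.

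For multinomial power divergence statistics, Ulyanov and Zubov (2009) obtain $O(N^{-1+\mu})$, where $\mu>0$ depends on the number of cells. The order $N^{-1}$ is known for smooth test functions (Gaunt, 2022) and, up to logarithms, for externally randomized statistics (Puchkin and Ulyanov, 2023). We know of no earlier $O(N^{-1})$ bound for the distribution function of a studentized quadratic statistic with arbitrary discrete data.

#### 1.1.3 Exact quadratic forms

For the squared norm of a standardized sum, Esseen (1945) proved the rate $N^{-q/(q+1)}$. Bentkus and Götze (1997) obtained $N^{-1}$ for $q\ge9$. Götze and Zaitsev (2014), following Götze (2004), reached $q\ge5$ with only four moments. This is the closest result to ours.

We borrow several ideas from this literature: the reduction of random sums to lattice counts (Götze and Zaitsev), the separation of large values (Bentkus and Götze), and averages of height functions of lattices (Eskin et al., 1998; Buterus et al., 2022). Localizing to thin caps is familiar from Waring's problem with almost equal summands (Daemen, 2010). The new ingredient is a mean value estimate for thin slabs that loses no logarithm, even in dimension five (Lemma B.2).

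### 1.2 Outline

Section 2 describes the design. Section 3 states the results, Section 4 applies them to the smoking cessation study, and Section 5 discusses their limits. Proofs are in the appendices.

## 2. Stratified Micro-Randomized Trial

### 2.1 Motivating example

In the study of Dempsey et al. (2020), sensors follow smokers for ten days after they quit and classify episodes as stressed or not. A reminder to practice a relaxation exercise is randomized with a probability that depends on this classification and on the participant's past. The response is the fraction of the next 60 minutes spent stressed.

### 2.2 Data and proximal effect

We observe $N$ independent, identically distributed participants at decision times $t=1,\dots,T$. The history $H_t$ contains a stratum $X_t$ and an availability indicator $I_t$. If $I_t=1$, the treatment $A_t\in\{0,1\}$ is drawn with known probability $p_t(A_t\mid H_t)\in(0,1)$. Otherwise $A_t=0$. The response $Y_{t,\Delta}$ accrues over the next $\Delta$ times.

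The proximal effect compares treatment with no treatment at time $t$, when treatment is withheld for the rest of the window. Put
$$J_t=\prod_{j=t+1}^{t+\Delta-1}\frac{\mathbf 1\{A_j=0\}}{p_j(0\mid H_j)},\qquad m_t(a)=\mathbb E[J_tY_{t,\Delta}\mid H_t,A_t=a].$$
Under the usual causal assumptions, Dempsey et al. identify this effect as
$$\beta(t;x)=\mathbb E[m_t(1)-m_t(0)\mid X_t=x,I_t=1].$$

## 3. Test statistic

Fix effect features $f_t(x)\in\mathbb R^q$, control variables $g_t(H_t)\in\mathbb R^{q'}$ with $q'\ge0$, and probabilities $\tilde p_t(1\mid x)\in(0,1)$. Define
$$w_t=J_t\frac{\tilde p_t(A_t\mid X_t)}{p_t(A_t\mid H_t)},\qquad d_t=\begin{pmatrix}g_t(H_t)\\ \{A_t-\tilde p_t(1\mid X_t)\}f_t(X_t)\end{pmatrix},$$
$$G=\sum_tI_tw_td_td_t^\top,\qquad U=\sum_tI_tw_t(Y_{t,\Delta}-d_t^\top\theta^\star)d_t,$$
where $\theta^\star=(\alpha^\star,\beta^\star)$ solves $\mathbb EU=0$. Centering the treatment makes $\mathbb EG$ block diagonal. The vector $\beta^\star$ gives a weighted projection of $\beta(t;x)$ on the features, so it vanishes under the null hypothesis of no proximal effect.

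Let $\mathbb P_N$ denote the sample average, and let a subscript $\beta$ select the last $q$ coordinates. The weighted, centered least squares estimator satisfies $\hat\theta-\theta^\star=(\mathbb P_NG)^{-1}\mathbb P_NU$. Set
$$\hat U=U-G(\hat\theta-\theta^\star),\qquad \hat Q=\mathbb P_NG_{\beta\beta},\qquad \hat W=\mathbb P_N\hat U_\beta\hat U_\beta^\top,$$
$$T_N=N(\hat\beta-\beta^\star)^\top\hat Q\hat W^{-1}\hat Q(\hat\beta-\beta^\star),$$
with $T_N=0$ if a required inverse does not exist. Under the null hypothesis, $T_N$ is the test statistic. We measure its distance from the limit by
$$\mathcal E_N=\sup_a\big|\Pr(T_N\le a)-\Pr(\chi^2_q\le a)\big|.$$
Dempsey et al. proved that $\mathcal E_N\to0$.

**Assumption 3.1.** The entries of $G$ and $U$ have finite moments of all orders, and $\mathbb EG$ and $W=\operatorname{Var}(U_\beta)$ are invertible.

No condition is placed on dependence within a participant, and neither working model need be correct.

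**Theorem 3.2 (Accuracy).** *Under Assumption 3.1, if $q\ge5$ then*
$$\mathcal E_N=O(N^{-1}).$$
*For every $\eta>0$, we also have $\mathcal E_N=O(N^{-11/12+\eta})$ if $q=4$, and $\mathcal E_N=O(N^{-3/4+\eta})$ if $q=3$.*

In practice $T_N$ is referred to the Hotelling distribution, that of
$$\frac{q(N-q'-1)}{N-q'-q}\,F_{q,\,N-q'-q}.\tag{1}$$

**Theorem 3.3 (Sharpness).** *For every $q\ge1$ there is a trial with bounded data, satisfying Assumption 3.1 and the null hypothesis, in which $\liminf N\mathcal E_N>0$. If $q\le4$, the same trial has $\limsup N\mathcal E_N=\infty$. Both statements remain true with (1) in place of $\chi^2_q$.*

**Corollary 3.4 (Type 1 error).** *Suppose that Assumption 3.1 and the null hypothesis hold, and that $q\ge5$. The test that rejects above the $1-\alpha_0$ quantile of (1) has rejection probability $\alpha_0+O(N^{-1})$. This remains true if $\hat W$ is computed from the adjusted scores $\{I-G(N\mathbb P_NG)^{-1}\}^{-1}\hat U$ of Mancl and DeRouen (2001).*

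Theorem 3.2 is a case of the following result.

**Theorem 3.5 (Smooth functions of means).** *Let $\xi_1,\xi_2,\dots$ be independent copies of a mean-zero vector $\xi\in\mathbb R^d$ with finite moments of all orders. Let $h$ be a $C^\infty$ map from a neighborhood of $0$ to $\mathbb R^q$, with $h(0)=0$ and $\operatorname{Var}\{Dh(0)\xi\}=I_q$. Suppose $T_N=N|h(\bar\xi)|^2$ whenever the sample mean $\bar\xi$ lies in a fixed neighborhood of $0$. Then the conclusions of Theorem 3.2 hold.*

For example, a multinomial power divergence statistic with positive cell probabilities can be written as $N\bar\xi^\top A(\bar\xi)\bar\xi$, with $A$ smooth and symmetric and $A(0)=\operatorname{Var}(\xi)^{-1}$. Taking $h(x)=A(x)^{1/2}x$ gives the rate $N^{-1}$ for six or more cells. This includes the likelihood ratio statistic.

The proof cuts the range of the sum into cubes on which the statistic is quadratic to the required accuracy. Inside a cube, a level set of the statistic lies in a thin slab. We bound oscillatory expectations over that slab by lattice counts, retaining the gain that comes from its thinness.

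## 4. Smoking Cessation Study

Dempsey et al. model the conditional effect as a quadratic function of day within each of two strata, so $q=6$. Their Markov generative model allows only finitely many trajectories. Hence every moment is finite, while Cramér's condition fails.

Given the invertibility that they also assume, the type 1 error of the test is $\alpha_0+O(N^{-1})$. The Wald confidence ellipsoid for $\beta^\star$ has coverage error of the same order, whether or not there is an effect. For a marginal test with a single quadratic trend, $q=3$ and the error is $O(N^{-3/4+\eta})$.

## 5. Discussion

With five or more degrees of freedom, discreteness costs nothing in the order of accuracy of the primary test. With fewer it can, and the Hotelling calibration does not repair the loss.

The results have limits. The constants depend on the trial and are not explicit, so they do not replace simulation at a particular $N$. We use more moments than are needed for exact quadratic forms. The exponents for $q=3,4$ are not claimed to be optimal, and we give no new upper bound for $q\le2$. Finally, the results concern level and coverage, not the noncentral approximation used to calculate power.

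## Appendix A. Technical Arguments

Letters used for the trial are reused from here on. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the law of $\xi$, on $h$ and on fixed exponents, but not on $N$, on a frequency or on the point $a$. We take $N$ large and write $\langle z\rangle=1+|z|$. In Appendices A–C, $q\ge3$.

### A.1 Reduction to two lemmas

Restrict to the span of the support of $\xi$ and change coordinates. We may then assume that $\operatorname{Var}\xi=I_d$ and $Dh(0)=\Pi$, the projection on the first $q$ coordinates. Multiplying $h-\Pi$ by a cutoff supported in a small ball changes $T_N$ on an event of probability $O(N^{-1})$. We may therefore also assume
$$h(x)=\Pi x+h_0(x),\qquad h_0\in C_c^\infty,\quad h_0(x)=O(|x|^2),\quad \|Dh_0\|\le\tfrac12 .$$
With $S=\sum_i\xi_i$ and $Z=S/\sqrt N$, this gives
$$NT_N=F(S),\qquad F(S)=|\Pi S|^2+N^2\rho(S/N),\tag{2}$$
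where $\rho\in C_c^\infty$ and $\rho(x)=O(|x|^3)$. Fix $\eta\in(0,1/20]$ and put $H_0=N^{1/2-2\eta}$.

**Lemma A.1 (Low frequencies).** *If $\|g_0^{(j)}\|_\infty\le C_jH_0^j$ for all $j\ge0$, then $\mathbb Eg_0(T_N)=\mathbb Eg_0(\chi_q^2)+O(N^{-1})$.*

**Lemma A.2 (High frequencies).** *Suppose the Fourier transform $\hat K$ is supported in $1\le|u|\le4$ and has bounded $C^2$ norm. Uniformly in $a$ and in $H_0\le H\le N$,*
$$|\mathbb EK(H(T_N-a))|\lesssim\begin{cases}H^{-q/2},&H\le\sqrt N,\\ N^{-1}(H/N)^{q/2-2},&H>\sqrt N,\ q\ge5,\\ N^{-q/4+(q-3)/12+\eta},&H>\sqrt N,\ q=3,4.\end{cases}$$

*Proof of Theorem 3.5.* Choose a probability density $k$ with $\hat k$ smooth and supported in $[-1,1]$, and let $g(x)=\int_{-\infty}^{Nx}k$. Since $\chi_q^2$ has a bounded density, the standard smoothing inequality (Bhattacharya and Ranga Rao, 1976, Section 12) gives
$$\mathcal E_N\lesssim N^{-1}+\sup_a|\mathbb Eg(a-T_N)-\mathbb Eg(a-\chi^2_q)|.$$

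Let $\psi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $g_0$ be the convolution of $g$ with the kernel whose transform is $\psi(\cdot/H_0)$. Then
$$g(x)=g_0(x)+\sum_{H=2^jH_0\le N,\ j\ge0}K_H(Hx),\qquad \hat K_H(u)=\hat k(Hu/N)\frac{\psi(u/2)-\psi(u)}{iu}.$$
Lemma A.1 applies to $g_0(a-\cdot)$, and Lemma A.2 applies to the reflection of each $K_H$. The chi-squared characteristic function gives $|\mathbb EK_H(H(a-\chi_q^2))|\lesssim H^{-q/2}$.

For $q\ge5$ the sums over $H$ are geometric, and the total is $O(H_0^{-q/2}+N^{-1})$. This is $O(N^{-1})$ because $H_0\ge N^{2/5}$. For $q=3,4$ there are $O(\log N)$ terms and $\eta$ is arbitrarily small. ∎

*Proof of Theorem 3.2.* Let $\xi$ list the entries of $U$ and $G$ and their pairwise products, all centered. Then $h(\bar\xi)=\hat W^{-1/2}\hat Q(\hat\beta-\beta^\star)$ is smooth near $0$ and vanishes at $0$. Because $\mathbb EG$ is block diagonal, $Dh(0)\xi=W^{-1/2}U_\beta$. So Theorem 3.5 applies. ∎

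*Proof of Corollary 3.4.* A fixed quantile of (1) differs from that of $\chi^2_q$ by $O(N^{-1})$, which gives the first claim.

Outside an event of probability $O(N^{-1})$, the matrices $(\mathbb P_NG)^{-1}$ and $\hat W^{-1}$ and the sample fourth moments of $(U,G)$ are bounded. In that case $\max_i\|G_i\|\lesssim N^{1/4}$, and the adjustment changes $\hat U_i$ by $O(\|G_i\||\hat U_i|/N)$. It therefore changes $\hat W$ by $O(N^{-1})$ and multiplies $T_N$ by $1+O(N^{-1})$. ∎

### A.2 Low frequencies

Let $\mu_N$ be the law of $Z$. Let $\Psi_t$ have density $\{1+tp(z)\}\phi(z)$, where $\phi$ is the standard normal density and $p$ is the first Edgeworth polynomial of $\xi$. This polynomial is odd.

We use the standard cumulant estimate (Bhattacharya and Ranga Rao, 1976, Section 9), which requires only moments. For each multi-index $\alpha$ there is $c>0$ such that
$$|\partial^\alpha(\hat\mu_N-\hat\Psi_{N^{-1/2}})(\omega)|\lesssim N^{-1}e^{-|\omega|^2/8},\qquad|\omega|\le c\sqrt N.\tag{3}$$

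*Proof of Lemma A.1.* Put $u(z)=g_0(F(\sqrt Nz)/N)$. Multiply $u$ by a smooth cutoff at radius $N^\eta$. This changes its integrals against $\mu_N$ and $\Psi_{N^{-1/2}}$ by $O(N^{-1})$. Write the result as $(1+|z|^2)^du_1(z)$.

By (2), the function $F(\sqrt Nz)/N$ has gradient $O(|z|)$ and bounded higher derivatives. Thus $\|\partial^\alpha u_1\|_1\lesssim N^{(1/2-\eta)|\alpha|}$ for every $\alpha$. It follows that $\hat u_1$ is bounded and that $\int_{|\omega|>c\sqrt N}|\hat u_1|=O(N^{-1})$.

The measure $(1+|z|^2)^d(\mu_N-\Psi_{N^{-1/2}})$ has bounded variation, and its transform satisfies the bound in (3). Fourier inversion gives
$$\mathbb Eu(Z)=\int u\,d\Psi_{N^{-1/2}}+O(N^{-1}).$$

For $|t|\le1$, let $\Phi_t(z)=z+t^{-1}\Pi^\top h_0(tz)$, with $\Phi_0(z)=z$. The last integral equals $I(N^{-1/2})$, where
$$I(t)=\int g_0(|\Pi\Phi_t(z)|^2)\,d\Psi_t(z).$$
Each $\Phi_t$ is a diffeomorphism fixing $0$, with $\|D\Phi_t-I_d\|\le1/2$. Its derivatives in $(t,z)$ grow at most polynomially in $z$. Changing variables to $\Phi_t(z)$ before differentiating therefore gives $|I''(t)|\lesssim\|g_0\|_\infty$.

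Since $\Phi_{-t}(-z)=-\Phi_t(z)$ and $p$ is odd, $I$ is even. Hence $I(N^{-1/2})=I(0)+O(N^{-1})$, and $I(0)=\mathbb Eg_0(\chi_q^2)$. ∎

We need one more consequence of (3). For each fixed integer $A\ge1$ and for $N^{-1/6}\lesssim\varepsilon\le1$,
$$\mathbb Ee^{-|Z-z|/\varepsilon}\lesssim\varepsilon^d\langle z\rangle^{-A}.\tag{4}$$
To see this, take a nonnegative Schwartz function $u$ that is at least $1$ on the unit ball and has compactly supported transform. Fourier inversion and (3) give
$$\mathbb E[(1+|Z|^2)^Au((Z-z)/\varepsilon)]\lesssim\varepsilon^d.$$
Thus $\Pr(|Z-z|\le\varepsilon)\lesssim\varepsilon^d\langle z\rangle^{-A}$. Summing over a cover of $\mathbb R^d$ by such balls proves (4).

## Appendix B. Counting lattice points

Fix a unit vector $\ell\in\mathbb R^q$, and let $x^\perp$ be the component of $x$ orthogonal to $\ell$. For a lattice $\Lambda\subset\mathbb R^q\times\mathbb R^q$, let $\mathcal N_\Lambda(\tau;R,r)$ count the points $(x,y)\in\Lambda$ with
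$$|x^\perp|\le R,\quad|\ell\cdot x|\le r,\quad|(y-\tau x)^\perp|\le R^{-1},\quad|\ell\cdot(y-\tau x)|\le r^{-1}.$$
Abbreviate $\mathcal N(\tau;r)=\mathcal N(\tau;r,r)$, and let $\mathsf n(\Lambda)$ count the points in the unit ball. All constants in this appendix are independent of $\ell$ and of the lattice.

We use three standard facts.

**Covering.** Two points in a translate of a half-size box differ by a point of the full box. Hence enlarging a $k$-dimensional factor of a box by $t\ge1$ multiplies its count by $O(t^k)$. In particular,
$$\mathcal N(\tau;tr)\lesssim t^q\mathcal N(\tau;r),\qquad\mathcal N(\tau;tR,r)\lesssim t^{q-1}\mathcal N(\tau;R,r).\tag{5}$$
The count changes by a bounded factor if $R$ and $r$ do. When $r\le R$, the same is true if $\tau$ moves by $O(R^{-2})$.

**Minkowski's second theorem.** This implies $\mathsf n(\Lambda)\asymp\max_\Gamma1/\det\Gamma$. The maximum is over primitive sublattices of all ranks, with $\det\{0\}=1$.

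**Submodularity** (Eskin et al., 1998, Lemma 5.6). For primitive sublattices $\Gamma,\Gamma'$,
$$\det(\Gamma\cap\Gamma')\det(\Gamma\vee\Gamma')\le\det\Gamma\det\Gamma',$$
where $\Gamma\vee\Gamma'$ is the primitive sublattice in their joint span.

### B.1 An estimate with a small loss

**Lemma B.1.** *For every lattice, $\eta>0$, $L\ge1$, $R\ge r>0$ and real $\tau_0$,*
$$r^2\int_{\tau_0}^{\tau_0+r^{-2}}\mathcal N(\tau;Lr)^{2/q}\,d\tau\lesssim L^\eta\,\mathcal N(\tau_0;r)^{2/q},\tag{6}$$
$$R^2\int_{\tau_0}^{\tau_0+R^{-2}}\mathcal N(\tau;LR,r)^{2/(q-1)}\,d\tau\lesssim L^\eta\,\mathcal N(\tau_0;R,r)^{2/(q-1)}.\tag{7}$$

*Proof.* Let $P$ be the identity for (6) and the projection on $\ell^\perp$ for (7). Let $s$ be its rank. Let $a_b$ multiply $Px$ by $b^{-1}$ and $Py$ by $b$, leaving the other components fixed, and put $u_\tau(x,y)=(x,y-\tau Px)$.

Rescale the box at $\tau_0$ to unit size. In (7) the remaining shear in direction $\ell$ is bounded, because $r\le R$. It therefore suffices to prove, for every lattice,
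$$\int_0^1\mathsf n(a_Lu_\tau\Lambda)^{2/s}\,d\tau\lesssim L^\eta\,\mathsf n(\Lambda)^{2/s}.\tag{8}$$

*One sublattice.* We first show that, for every nonzero $v$ in the exterior algebra of $\mathbb R^{2q}$,
$$\int_{-2}^2|a_bu_\tau v|^{-2/s}\,d\tau\le C|v|^{-2/s},\qquad b\ge1,\tag{9}$$
with $C$ independent of $b$.

The maps $a_b$ and $u_\tau$ belong to an action of $SL_2(\mathbb R)$ whose weights on the exterior algebra are at most $s$. Each irreducible component is thus the space of polynomials of degree at most $j$, for some $j\le s$, with
$$(a_bu_\tau p)(t)=b^jp(\tau+t/b^2).$$
Choose a component $p$ of $v$ with norm $\gtrsim|v|$. Apart from a scalar, write it as a product of $j$ complex factors $\alpha t+\beta$ with $|\alpha|+|\beta|=1$, allowing $\alpha=0$.

The transformed factor has coefficient norm $b|\alpha\tau+\beta|+|\alpha|/b$. If $|\alpha|\le1/4$, this is at least $1/4$ on $[-2,2]$. Otherwise it is at least $(b|\tau-\tau_1|+b^{-1})/4$ for some real $\tau_1$. In either case its inverse square has bounded integral. Norms of polynomials of bounded degree are multiplicative up to constants, so Hölder's inequality proves (9).

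*All sublattices.* Fix $b\ge2$. Choose $\kappa\in(0,1)$ so that, for $|\tau|\le2$, the map $a_bu_\tau$ changes every determinant by a factor strictly between $\kappa^{1/2}$ and $\kappa^{-1/2}$. For $\Gamma$ of rank $i$, put
$$f(\Gamma)=\kappa^{i(2q-i)}/\det\Gamma,\qquad f^*(\Lambda)=\max_\Gamma f(\Gamma).$$

If $\Gamma$ and $\Gamma'$ are not nested, submodularity and the strict concavity of $i(2q-i)$ give $f(\Gamma)f(\Gamma')\le\kappa^2f^*(\Lambda)^2$. So the primitive sublattices with $f(\Gamma)>\kappa f^*(\Lambda)$ form a chain, which has at most $2q+1$ members. By the choice of $\kappa$, a maximizer for $a_bu_\tau\Lambda$ comes from this chain. Thus (9) gives
$$\tfrac14\int_{-2}^2f^*(a_bu_\tau\Lambda)^{2/s}\,d\tau\le C_0f^*(\Lambda)^{2/s},$$
where $C_0$ does not depend on $b$.

Iterate with independent $\tau_1,\dots,\tau_k$ uniform on $[-2,2]$. The product of the maps is $a_{b^k}u_\tau$, where $\tau=\sum_ib^{-2(i-1)}\tau_i$ has density $1/4$ on $[0,1]$. Choose $b$ with $b^\eta\ge C_0$. Since $f^*\asymp\mathsf n$ for this fixed $b$, we obtain (8) for $L=b^k$. Covering extends it to all $L\ge1$. ∎

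### B.2 Removing the loss

**Lemma B.2.** *Suppose $\mathsf n(\Lambda)\lesssim1$ and $r\ge1$. For each fixed $p>2/q$,*
$$\int_0^1\{r^{-q}\mathcal N(\tau;r)\}^p\,d\tau\lesssim r^{-2}.\tag{10}$$
*Moreover, for each fixed $\eta>0$,*
$$\int_0^1\mathcal N(\tau;r^2,r)^{1/2}\,d\tau\lesssim\begin{cases}r^{q-9/2},&q\ge5,\\ r^\eta,&q=3,4.\end{cases}\tag{11}$$

*Proof.* We may take $r$ to be an integer. By covering, $\mathcal N(\tau;r)\lesssim r^q$ on $[0,1]$.

*Step 1: separation of large values.* For $0<\delta\le1$, let
$$E_\delta=\{\tau\in[0,1]:\mathcal N(\tau;r)\ge\delta r^q\}.$$
Take $\tau,\tau'\in E_\delta$ at distance $u>0$, and let $\mathcal A,\mathcal B$ be the sets of points they count.

Points of $\mathcal A+\mathcal B$ satisfy $|x|\lesssim r$ and $|y-\tau x|\lesssim1+ur$. There are $O(r^q(1+ur)^q)$ such points. Two representations of the same sum differ by a point with $|y-\tau x|+|y-\tau'x|\lesssim1/r$, and hence with $|x|\lesssim1/(ur)$. There are $O((1+1/(ur))^q)$ such points. Multiplying these bounds and using $|\mathcal A||\mathcal B|\ge\delta^2r^{2q}$ gives
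$$\delta^{2/q}\lesssim u+1/(ur^2).$$
Set $L=\lceil C_1\delta^{-1/q}\rceil$ with $C_1$ large. Then either $u>L^{-2}$ or $u\le L^2/r^2$.

*Step 2: proof of (10).* We claim that
$$\int_{E_\delta}\mathcal N(\tau;r)^{2/q}\,d\tau\lesssim L^{2\eta}.$$
If $r\le L^2$, this follows from (6) started at scale $1$.

Otherwise divide $[0,1]$ into closed intervals $J$ of length $L^{-2}$. By Step 1, $E_\delta\cap J$ lies in $[\tau_J,\tau_J+L^2/r^2]$ for some $\tau_J\in J$. Using (6) and then covering,
$$\begin{aligned}\int_{E_\delta\cap J}\mathcal N(\tau;r)^{2/q}\,d\tau&\lesssim(L/r)^2L^\eta\,\mathcal N(\tau_J;r/L)^{2/q}\\&\lesssim L^{\eta-2}\mathcal N(\tau_J;L)^{2/q}\lesssim L^\eta\int_J\mathcal N(\tau;L)^{2/q}\,d\tau.\end{aligned}$$
Summing over $J$ and using (6) again proves the claim.

It follows that $|E_\delta|\lesssim r^{-2}\delta^{-(2+2\eta)/q}$. Choose $\eta$ with $(2+2\eta)/q<p$ and sum over dyadic levels to obtain (10).

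*Step 3: subdivision for (11).* Now divide $[0,1]$ into intervals $J=[\tau_J,\tau_J+r^{-2}]$.

For $q=3,4$, apply (7) on each $J$ with $R=L=r$, and then apply (6) to the sum over $J$. Jensen's inequality allows the exponent $1/2$ in both, because $1/2\le2/q$. This proves the second case of (11).

Assume from now on that $s=q-1\ge4$. Put
$$\varphi(\tau)=r^{1-2q}\mathcal N(\tau;r^2,r),\qquad\delta=\delta_J=r^{-q}\mathcal N(\tau_J;r)\lesssim1.$$
We will prove
$$\int_J\varphi^{1/2}\lesssim r^{-4}\delta_J^{1/2-q\eta}.\tag{12}$$
This suffices. For small $\eta$ the exponent $p=1/2-q\eta$ exceeds $2/q$, so (10) gives $\sum_J\delta_J^p\lesssim1$. Hence $\int_0^1\varphi^{1/2}\lesssim r^{-4}$, which is (11).

By covering, $\mathcal N(\tau;R,r)\lesssim\delta R^sr$ for $\tau\in J$ and $R\ge r$. In particular $\varphi\lesssim\delta$ on $J$. Let $1\le L\le r$, and let $J'\subset J$ be an interval of length at most $L^2r^{-4}$. Applying (7) with $R=r^2/L$ gives $\int_{J'}\varphi^{2/s}\lesssim r^{-4}L^\eta\delta^{2/s}$. Since $2/s\le1/2$,
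$$\int_{J'}\varphi^{1/2}\lesssim r^{-4}L^\eta\delta^{1/2}.\tag{13}$$

Take $L=C_2\delta^{-q}$ with $C_2$ large. If $L>r$, then (13) with $r$ in place of $L$ and with $J'=J$ proves (12). We may thus assume $L\le r$. Then $\delta r\gtrsim C_2$ is large.

*Step 4: a sublattice that controls the count.* Let $\Lambda_0=\{(x,y-\tau_Jx):(x,y)\in\Lambda\}$. Since $\mathsf n(\Lambda_0)\lesssim1$, all its sublattices have determinant $\gtrsim1$. Minkowski's theorem supplies a primitive $\Gamma\subset\Lambda_0$ whose image under $(x,y)\mapsto(x/r,ry)$ has determinant $\lesssim\delta^{-1}r^{-q}$.

Consider the wedge product of a basis of $\Gamma$. A coordinate with $i$ indices from $x$ and $j$ indices from $y$ is $O(\delta^{-1}r^{-(q-i+j)})$. Unless $(i,j)=(q,0)$, this is $O(1/(\delta r))$, which is small. The $(q,0)$ coordinate must therefore have modulus $\gtrsim1$. So $\Gamma$ has rank $q$ and spans a graph $y=Ex$. The entries of $E$ are, up to sign, ratios of the $(q-1,1)$ coordinates to the $(q,0)$ coordinate. Consequently
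$$\det\Gamma\lesssim\delta^{-1},\qquad\|E\|\lesssim\delta^{-1}r^{-2}\lesssim1.$$

Adjoining a point of $\Lambda_0\setminus\Gamma$ gives a sublattice with determinant $\gtrsim1$. Hence the projections of distinct cosets of $\Gamma$, orthogonally to its span, are separated by $\gtrsim\delta$.

Write $\tau=\tau_J+t$ with $0\le t\le r^{-2}$. In the coordinates of $\Lambda_0$, a point counted by $\mathcal N(\tau;r^2,r)$ has $|x|\lesssim r^2$ and $|y|\lesssim1$. Its distance from the span is at most $|y-Ex|\lesssim\delta^{-1}$. Thus only $O(\delta^{-2q})$ cosets occur.

Within a coset, subtract one counted point from all the others. The differences have the form $(x,Ex)$, and their $x$ coordinates are separated by a constant. Disjoint balls of constant radius around these coordinates lie in the region
$$|\ell\cdot x|\lesssim r,\qquad|((E-tI)x)^\perp|\lesssim\delta^{-1}r^{-2}.$$
This region has volume $\lesssim r(\delta^{-1}r^{-2})^s/|\det(E_0-tI)|$, where $E_0$ is the compression of $E$ to $\ell^\perp$. Let $D(t)$ be the distance from $t$ to the set of real parts of the eigenvalues of $E_0$. We conclude that
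$$\varphi(\tau_J+t)\lesssim\delta^{-3q}\{r^4D(t)\}^{-s}.$$

Since $s\ge4$, the set where $D(t)>L^2r^{-4}$ contributes to (12) at most a constant times
$$\delta^{-3q/2}r^{-4}L^{-2}\lesssim r^{-4}\delta^{q/2}.$$
The rest of $J$ is covered by $2s$ intervals to which (13) applies. This proves (12). ∎

### B.3 Product lattices

**Lemma B.3.** *Let $\Lambda=\Lambda_1\times\Lambda_2$, where the nonzero vectors of both factors have length $\gtrsim1$. Let $0<\Theta\le1$, and write $\operatorname{avg}$ for the average over $\Theta\le|\theta|\le4\Theta$.*

*(a) If $1\le M\lesssim\Theta^{-1}$, then $\mathcal N(\theta;M)\lesssim(\Theta M)^{-q}$ throughout this range of $\theta$.*

*(b) For $r\ge1$, the quantity $\operatorname{avg}\mathcal N(\theta;r^2/\Theta,r/\Theta)^{1/2}$ satisfies the bounds in (11).*

*Proof.* In (a), a counted point has $|y|\lesssim1$, which leaves $O(1)$ choices of $y$. For each choice, $x$ lies within $O(1/(\Theta M))$ of $y/\theta$.

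For (b), cover the range by $O(\Theta^{-1})$ intervals $[\theta_0,\theta_0+\Theta^2]$ with $\theta_0$ in the range. By (a), the lattice
$$\Lambda'=\{(\Theta x,(y-\theta_0x)/\Theta):(x,y)\in\Lambda\}$$
has $\mathsf n(\Lambda')\lesssim1$. The count at $\theta_0+\tau\Theta^2$ equals $\mathcal N_{\Lambda'}(\tau;r^2,r)$, so Lemma B.2 applies. ∎

## Appendix C. High frequencies

### C.1 A bilinear estimate on slabs

Let $B_1,\dots,B_{2m}$ be $d\times q$ matrices with $\|B_j\|\lesssim1$ and $\|(\Pi B_j)^{-1}\|\lesssim1$. Let $\sigma_j$ be independent and uniform on $\{-1,1\}^q$, and put
$$V_1=\sum_{j\le m}B_j\sigma_j,\qquad V_2=\sum_{j>m}B_j\sigma_j,\qquad M=\sqrt m.$$
A *slab of width $w$* is a set on which $\ell\cdot\Pi v$ ranges over an interval of length $w$.

**Lemma C.1.** *Let $1\le w\le M$. Let $Q$ be symmetric with $\|Q-2\Pi^\top\Pi\|\le cw/M$, for a sufficiently small constant $c$. There are lattices $\Lambda_{jk}$ as in Lemma B.3, not depending on $\theta$, such that*
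$$\big|\mathbb Ef(V_1)g(V_2)e^{i\theta V_1\cdot QV_2}\big|\lesssim\Omega(\theta)\|f(V_1)\|_2\|g(V_2)\|_2$$
*whenever $f$ and $g$ are each supported in a slab of width $w$. Here*
$$\Omega(\theta)=\Big(\frac{w}{M^{q+1}}\Big)^{1/2}\frac1{m^2}\sum_{j\le m<k}\mathcal N_{\Lambda_{jk}}(\theta;M,w)^{1/2}.$$

*Proof.* Normalize both $L^2$ norms to one. Let $\varphi_1$ and $\varphi_2$ be the characteristic functions of $V_1$ and $V_2$, and let $\gamma$ be an independent $N(0,w^{-2})$ variable. For a suitable $b$, the indicator of the first slab is at most a constant times the Gaussian function $\mathbb E_\gamma e^{i\gamma(\ell\cdot\Pi v-b)}$.

Apply Cauchy–Schwarz in $V_1$, insert this majorant, and expand the square using a second copy of $V_2$. Then use $2|g(v)g(v')|\le|g(v)|^2+|g(v')|^2$, keeping the restriction $|\ell\cdot\Pi(v-v')|\le w$. The square of the left side is at most a constant times
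$$\sup_v\mathbb E\Big[e^{-\{\ell\cdot\Pi(V_2-v)\}^2/(2w^2)}\,\big|\varphi_1(\theta Q(V_2-v)+\gamma\Pi^\top\ell)\big|\Big].\tag{14}$$

By Poisson summation,
$$\vartheta(\omega):=\sum_{n\in\mathbb Z^q}e^{-m|\omega-\pi n|^2/2}=\sum_{n\in\mathbb Z^q}c_ne^{2in\cdot\omega},\qquad c_n=C_qM^{-q}e^{-2|n|^2/m}.$$
Since $|\cos x|\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$, we have $|\varphi_1(\omega)|\le\prod_{j\le m}\vartheta(B_j^\top\omega)^{1/m}$, and similarly for $\varphi_2$. Hölder's inequality bounds the expectation in (14) by $\prod_{j\le m}\{\mathbb EG_j(V_2-v)\}^{1/m}$, where
$$G_j(v)=e^{-(\ell\cdot\Pi v)^2/(2w^2)}\,\mathbb E_\gamma\vartheta\big(B_j^\top(\theta Qv+\gamma\Pi^\top\ell)\big).$$

The coefficients $c_n$ and the Gaussian characteristic function are positive. Therefore $G_j$ is the Fourier transform of a finite positive measure $\lambda_j$. A second use of Hölder's inequality gives
$$\mathbb EG_j(V_2-v)\le\int|\varphi_2|\,d\lambda_j\le\prod_{k>m}\Big\{\sum_nc_nG_j(2B_kn)\Big\}^{1/m}.$$

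Fix $j$ and $k$, and put $A=(\Pi B_j)^\top$. Define $\Lambda_{jk}$ by
$$x=2A^{-1}B_j^\top QB_kn,\qquad y=\pi A^{-1}n',\qquad n,n'\in\mathbb Z^q.$$
Then $x=4\Pi B_kn+O(cw|n|/M)$. Thus $|x|\asymp|n|$ and $|y|\asymp|n'|$, and
$$|\ell\cdot x|/w\lesssim|\ell\cdot\Pi B_kn|/w+|n|/M.$$
In the first series for $\vartheta$, the term indexed by $n'$ is $\exp\{-m|A(\theta x+\gamma\ell-y)|^2/2\}$. Integrating over $\gamma$ gives, for some $c'>0$,
$$\sum_nc_nG_j(2B_kn)\lesssim\frac w{M^{q+1}}\sum_{(x,y)\in\Lambda_{jk}}e^{-c'\Xi(x,y)},$$
where
$$\Xi(x,y)=\frac{|x|^2}{M^2}+\frac{(\ell\cdot x)^2}{w^2}+M^2|(y-\theta x)^\perp|^2+w^2\{\ell\cdot(y-\theta x)\}^2.$$
By covering, the last sum is $O(\mathcal N_{\Lambda_{jk}}(\theta;M,w))$. Take square roots, and bound the geometric mean over $(j,k)$ by the arithmetic mean. ∎

### C.2 Proof of Lemma A.2

*Step 1: random signs and scales.* Represent each observation as
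$$\xi_i=\tfrac12(\xi_i'+\xi_i'')\pm\tfrac12(\xi_i'-\xi_i''),$$
using independent copies and an independent fair sign. Divide the observations into blocks of size $q$. Call a block *good* if its matrix $B$ of half-differences has $\|B\|\le C$ and $\|(\Pi B)^{-1}\|\le C$. Since $\Pi\xi$ has nonsingular covariance, this has positive probability for large $C$.

For some $c_0\in(0,1)$, there are at least $2c_0N$ good blocks outside an event of exponentially small probability. We discard that event. Set
$$\Theta=H/N,\qquad r=\max\{1,(H^2/N)^{1/6}\},\qquad m=\lfloor c_0N/r^2\rfloor,$$
$$M=\sqrt m,\qquad\varepsilon=M/\sqrt N,\qquad w=\varepsilon M.$$
These choices give
$$N^{-1/6}\lesssim\varepsilon\asymp r^{-1},\qquad1\le w\le M,\qquad\Theta M^3\lesssim N,\qquad\Theta M^2\gtrsim1.\tag{15}$$
Let $\mathcal G$ contain everything except the signs in the first $2m$ good blocks. Given $\mathcal G$, we have $S=S_0+V_1+V_2$, where $S_0$ is fixed and $V_1,V_2$ are as in Section C.1.

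*Step 2: localization to cubes.* Choose a nonnegative $\chi\in C_c^\infty(\mathbb R^d)$ whose translates by $\nu\in(\mathbb Z+\frac12)^d$ sum to one. Insert $\sum_\nu\chi(S/M-\nu)$ into the expectation, and put $z_\nu=\varepsilon\nu$. The terms with $|z_\nu|>N^{1/4}$ contribute $O(N^{-q})$ in total, because all moments of $Z$ are bounded. This is smaller than each bound in the lemma.

Fix a remaining $\nu$ and write $U=S/M-\nu$. Let $F_2$ be the second-order Taylor polynomial of $F$ at $M\nu$. By (2), its Hessian $Q$ satisfies
$$\|Q-2\Pi^\top\Pi\|\lesssim N^{-1/4}=o(w/M).$$
On the support of $\chi$, the remainder $\mathcal R(U)=F(S)-F_2(S)$ and each of its derivatives in $U$ are $O(M^3/N)$. By (15), $e^{i\theta\mathcal R}$ has bounded derivatives of each order there when $|\theta|\le4\Theta$.

*Step 3: localization to slabs.* Define
$$Y=\frac{F(S)-Na}{M^2},\qquad y=\frac{F(M\nu)-Na}{M^2}+2\Pi\nu\cdot\Pi U.$$
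Then $H(T_N-a)=\Theta M^2Y$. By (2), $Y=y+b(U)$, where $b$ and each of its derivatives are $O(\langle z_\nu\rangle^2)$ on the support of $\chi$.

The identity $1+y^2=1+b^2-2bY+Y^2$ gives
$$K(\Theta M^2Y)=\frac1{1+y^2}\sum_{j=0}^2b_j(U)K_j(\Theta M^2Y),\qquad K_j(x)=x^jK(x).$$
By (15), the functions $b_j$ and their derivatives are $O(\langle z_\nu\rangle^4)$. Each $\hat K_j$ is bounded and supported in $1\le|u|\le4$.

Use a smooth partition of unity to write $(1+y^2)^{-1}=\sum_{n\in\mathbb Z}\zeta_n(y)$, where $\zeta_n$ is supported in $[n-1,n+1]$ and $\|\hat\zeta_n\|_1\lesssim\langle n\rangle^{-2}$. By Fourier inversion of $K_j$, it remains to bound the sum over $\nu,n,j$ of $\mathbb E\operatorname{avg}|I_{\nu nj}(\theta)|$, where
$$I_{\nu nj}(\theta)=\mathbb E\big[\chi(U)b_j(U)\zeta_n(y)e^{i\theta F(S)}\,\big|\,\mathcal G\big].$$

This term vanishes unless $|F(M\nu)-Na-nM^2|\lesssim M^2\langle\nu\rangle$. By (2), that condition implies
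$$\big||\Pi z_\nu|^2-a-n\varepsilon^2\big|\lesssim\varepsilon\langle z_\nu\rangle^3.\tag{16}$$

*Step 4: one slab.* Take $\ell=\Pi\nu/|\Pi\nu|$, and split the conditional expectation according to the integers $k_i=\lfloor\ell\cdot\Pi V_i/w\rfloor$, $i=1,2$. Given $\mathcal G$,
$$y=\text{constant}+2|\Pi z_\nu|\,\ell\cdot\Pi(V_1+V_2)/w.$$
So the support of $\zeta_n$ permits only $O(1+|\Pi z_\nu|^{-1})$ values of $k_1+k_2$.

Put $U_0=S_0/M-\nu$, and choose a unit vector $v$ with $v\cdot U_0=-|U_0|$. The function
$$\Psi(U)=\chi(U)b_j(U)e^{i\theta\mathcal R(U)-v\cdot U}$$
has $\|\hat\Psi\|_1\lesssim\langle z_\nu\rangle^4$. The integrand of $I_{\nu nj}$ equals
$$\Psi(U)\,\zeta_n(y)\,e^{-|U_0|}\,e^{v\cdot V_1/M}\,e^{v\cdot V_2/M}\,e^{i\theta F_2(S)}.$$

For each permitted pair $(k_1,k_2)$, expand $\Psi$ and $\zeta_n$ by Fourier inversion. Apart from $e^{i\theta V_1\cdot QV_2}$, every factor then splits into a function of $V_1$ times a function of $V_2$, so Lemma C.1 applies. For each fixed value of $k_1+k_2$, Cauchy–Schwarz bounds the sum of the resulting products of norms by
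$$\|e^{v\cdot V_1/M}\|_2\,\|e^{v\cdot V_2/M}\|_2\lesssim1.$$
The last bound follows from $\cosh x\le e^{x^2/2}$. Therefore
$$|I_{\nu nj}(\theta)|\lesssim\langle n\rangle^{-2}\langle z_\nu\rangle^4(1+|\Pi z_\nu|^{-1})\,e^{-|U_0|}\,\Omega(\theta).$$

*Step 5: summation.* Let $\bar\Omega$ be the bound on $\operatorname{avg}\Omega$ supplied by Lemma B.3. It is uniform in $\mathcal G$ and $\nu$.

Since $\mathbb E[|V_1+V_2|\mid\mathcal G]\lesssim M$, Jensen's inequality gives $e^{-|U_0|}\lesssim\mathbb E[e^{-|U|}\mid\mathcal G]$. Also $U=(Z-z_\nu)/\varepsilon$. By (4), on the retained event,
$$\mathbb Ee^{-|U_0|}\lesssim\varepsilon^d\langle z_\nu\rangle^{-d-6}.$$

For each $n$ we claim that
$$\sum_{\nu\text{ satisfying (16)}}\varepsilon^d\langle z_\nu\rangle^{-d-2}(1+|\Pi z_\nu|^{-1})\lesssim\varepsilon.$$
Because $|\Pi z_\nu|\ge\varepsilon/2$, the sum is bounded by a constant times the corresponding integral, with a larger constant in (16). Put $t=|\Pi z|$ and use polar coordinates. The radial weight is proportional to $(t^{q-2}+t^{q-3})\,d(t^2)$, which has no singularity because $q\ge3$. On the region $\langle z\rangle\asymp2^i$, the variable $t^2$ is confined to an interval of length $O(\varepsilon2^{3i})$. This region therefore contributes $O(\varepsilon2^{-i})$, which proves the claim.

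Summing over $n$ and $j$ yields
$$|\mathbb EK(H(T_N-a))|\lesssim\varepsilon\bar\Omega+N^{-q}.$$
By Lemma C.1, $\varepsilon\bar\Omega$ is $\varepsilon^{3/2}M^{-q/2}$ times the bound on $\operatorname{avg}\mathcal N(\theta;M,w)^{1/2}$. It remains to evaluate this.

If $H\le\sqrt N$, then $M\asymp w\asymp\sqrt N$. Lemma B.3(a) gives $(\Theta M^2)^{-q/2}\asymp H^{-q/2}$.

If $H>\sqrt N$, then $r^6=\Theta^2N$, $M\asymp r^2/\Theta$ and $w\asymp r/\Theta$, so Lemma B.3(b) applies. For $q\ge5$ it gives
$$r^{-3/2}(r^2/\Theta)^{-q/2}\,r^{q-9/2}=\Theta^{q/2}r^{-6}=N^{-1}\Theta^{q/2-2}.$$
For $q=3,4$ it gives $N^{-q/4}r^{(q-3)/2+\eta}$, and $r\le N^{1/6}$. These are the three stated bounds. ∎

## Appendix D. Proof of Theorem 3.3

*The trial.* Choose a rational unit vector $(u_0,\dots,u_q)$ with positive entries. A reflection completes it to a rational orthogonal matrix with this first column. Write row $k$ as $u_k(1,x_k^\top)$.

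A participant has type $k$ with probability $\pi_k=u_k^2$, and we then set $x=x_k$. The functions $1,x^{(1)},\dots,x^{(q)}$ form an orthonormal basis on the $q+1$ types. Thus $\mathbb Ex=0$ and $\mathbb Exx^\top=I$, and the sample frequency of type $k$ is
$$\pi_k(1+x_k\cdot\bar x).\tag{17}$$

Use one stratum, no controls, $\Delta=1$, and $p_t=\tilde p_t=1/2$ at available times. There are $2q+1$ decision times.

- For $t\le q$, everyone is available, $f_t$ is the $t$th coordinate vector, and $Y_{t,1}=(A_t-\frac12)x^{(t)}$.
- For $t=q+1+k$ with $0\le k\le q$, only type $k$ is available, $f_t=x_k$, and $Y_{t,1}=0$.

Every proximal effect is zero. Also $U=x/4$ and $G=(I+xx^\top)/4$, so Assumption 3.1 holds.

*The cubic term cancels.* We have $T_N=N\bar x^\top\Sigma^{-1}\bar x$, where $\Sigma$ is the sample second moment matrix of $x-(I+xx^\top)\hat\beta$. By (17), for small $\bar x$,
$$\hat\beta=\bar x/2+O(|\bar x|^2),\qquad\Sigma=I+O(|\bar x|).$$
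Writing $v_k=x_k\cdot\bar x$, we obtain
$$\bar x^\top\Sigma\bar x=\sum_k\pi_k(1+v_k)\big\{v_k-\tfrac12(|\bar x|^2+v_k^2)\big\}^2+O(|\bar x|^4)=|\bar x|^2+O(|\bar x|^4).$$
Put $S=N\bar x$. Since $\Sigma^{-1}=2I-\Sigma+O(|\bar x|^2)$,
$$NT_N=|S|^2+O(|S|^4/N^2).\tag{18}$$
This holds whenever $|\bar x|$ is below a small constant, and thus outside an event of exponentially small probability.

*Gaps.* Choose an integer $b\ge1$ such that all $bx_k$, $b\pi_k$ and $b\pi_kx_k$ are integral. Then $|S|^2\in b^{-2}\mathbb Z$.

For a sufficiently small fixed $t_0>0$, equation (18) shows that $T_N\le2t_0$ implies $|NT_N-|S|^2|<1/(4b^2)$. Hence some interval in $[t_0,2t_0]$ of length $1/(2b^2N)$ has exponentially small probability under the law of $T_N$. Its $\chi^2_q$ probability is $\gtrsim N^{-1}$. This proves $\liminf N\mathcal E_N>0$.

*Concentration.* Take $N=b^2n$ large. Every $s\in b\mathbb Z^q$ with $|s|^2=N$ corresponds through (17) to integer type counts $N\pi_k+\pi_kx_k\cdot s$. Stirling's formula gives $\Pr(S=s)\gtrsim N^{-q/2}$.

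Let $r_q(n)$ count the representations of $n$ as a sum of $q$ squares. By (18),
$$\Pr(|T_N-1|\le C/N)\gtrsim r_q(n)N^{-q/2},$$
whereas the corresponding $\chi_q^2$ probability is $O(N^{-1})$. It remains to check that $r_q(n)/n^{q/2-1}$ is unbounded when $q\le4$.

For $q=4$, this follows from Jacobi's formula $r_4(n)=8\sum_{j\mid n}j$ for odd $n$, by taking $n$ to be the product of the first several odd primes. For $q=2$ or $3$, boundedness would give $r_4(n)=O(n)$ after summing over the remaining coordinates, a contradiction. For $q=1$, take $n$ to be a square. Hence $\limsup N\mathcal E_N=\infty$ for $q\le4$.

Finally, the density of (1) converges to that of $\chi_q^2$ uniformly on compact subsets of $(0,\infty)$. Both arguments therefore apply to the Hotelling reference distribution as well. ∎
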